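# Symmetric Private Information Retrieval with a Dishonest User: Capacity Results for Replicated and MDS Coded Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In symmetric private information retrieval (SPIR), a user obtains one of $K\ge2$ files from $N$ nodes, the nodes do not learn which one, and the user learns nothing about the other files. The known capacity formulas protect the database only against a user who sends the prescribed queries, whereas the original definition of SPIR protects it against arbitrary queries. We study the capacity under the original definition, for one-round schemes with perfect privacy, worst-case download, and randomness shared by all nodes. For replicated storage we determine the capacity for all $N$ and $K$ and every number $T<N$ of colluding nodes. Without collusion and with $K\ge3$, it is $1/3$ for two nodes, $2/5$ for three nodes, and $1/2$ for four or more. No storage code allows a rate above $1/2$. For any linear $(N,M)$-MDS code on $N\ge4$ non-colluding nodes, the capacity is exactly $1/2$ when $M\le N/2$. When $N/2<M<N$, the rate $1-M/N$ known for honest users remains achievable, and it is the limit of the capacity as $K\to\infty$.

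## I. Introduction

Suppose that a user has paid for one file of a database and does not want the storage nodes to know which one. Private information retrieval (PIR) [1] hides the choice. Symmetric PIR (SPIR), introduced by Gertner, Ishai, Kushilevitz and Malkin [2], also protects the owner of the database: whatever queries the user sends, the answers reveal at most one file. The work [2] treats one-bit files and minimizes the total communication. It prevents cheating by *conditional disclosure of secrets* (CDS). See [3] for a recent result in that setting.

For large files, the usual measure is the capacity, namely the best ratio of file size to download. Sun and Jafar [4] found the value $1-1/N$ for a replicated database. Wang and Skoglund [5] obtained $1-M/N$ for a database stored with an $(N,M)$-MDS code. The optimality of this value presumes that the nodes' randomness is coded like the data. With fully shared randomness, the capacity is larger for $M>1$ and finitely many files, but has the same limit [6]. If $T$ nodes may collude, the capacity for replicated storage is $1-T/N$ [7], and the rate $1-(M+T-1)/N$ is achievable with generalized Reed–Solomon (GRS) storage [8].

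All these results assume an *honest* user, who forms the queries as prescribed. In the schemes of [4] and [5], the user adds unit vectors to random vectors, and nothing forces the unit vectors to point into the same file. A user can therefore read selected symbols of many files, or linear combinations of files, and no node can detect it.

CDS has constant overhead for long secrets [9], so one can repair such a scheme by encrypting the answers and disclosing the key only for valid queries. This loses a constant factor in rate and leaves open how much loss is necessary. The closest exact result we know is due to Z. Wang and Ulukus [10]. For two nodes, three files and minimum upload, they show that the optimal rate is $1/3$. Their user is honest, but at minimum upload every pair of queries is a prescribed pair.

In this work, we study the capacity of SPIR with a dishonest user and unrestricted upload. We determine it for replicated storage with any collusion threshold, and for a range of MDS coded systems. The rate never exceeds $1/2$, however many nodes there are and whatever they store. On the other hand, for MDS codes of rate between $1/2$ and $1$ on non-colluding nodes, the rate $1-M/N$ of [5] can be kept in full.

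## II. Model

### A. Notations

We write $[m:n]=\{m,\dots,n\}$. For $P\subseteq[1:N]$, the complement is $\bar P$, and $A_P=(A_n)_{n\in P}$. The $i$th unit vector is $e_i$, and $\mathbf 1[\cdot]$ is an indicator. The letter $\mathcal T$ always denotes a set of $T$ nodes. Entropies and lengths are measured in $q$-ary symbols.

### B. Problem Description

**Database:** There are $K$ independent files $W_1,\dots,W_K$, each uniform on $\mathbb F_q^L$. The collection of files other than $W_k$ is $W_{\bar k}$.

**Storage:** Each file is arranged in rows of $M$ symbols. Row $i$ of $W_k$ is encoded into a codeword $c_{k,i}$ of a fixed linear $(N,M)$-MDS code over $\mathbb F_q$, and node $n$ stores the symbols $c_{k,i}(n)$. Replication is the case $M=1$.

**User queries:** Node $n$ has a finite set $\mathcal Q_n$ of admissible queries. It treats any other message as a fixed member of $\mathcal Q_n$. A *tuple* is an element $\tau=(\tau_1,\dots,\tau_N)$ of $\mathcal Q_1\times\dots\times\mathcal Q_N$. To retrieve $W_k$, an honest user sends a random tuple $Q^k$, independent of the files and of the nodes' randomness. Tuples in the support of $Q^k$ are called *honest for file $k$*. There is one round of queries and answers.

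**Node answers:** All nodes know a random variable $S$, which is independent of the files and hidden from the user. The answer $A_n(\tau)$ is a function of $\tau_n$, of $S$, and of the data at node $n$. Its length $a_n(\tau)$ may depend on $\tau_n$. We put $a_P(\tau)=\sum_{n\in P}a_n(\tau)$.

**SPIR:** Fix $1\le T<N$. A scheme must meet three requirements.

- *Correctness:* if $\tau$ is honest for file $k$, then $H(W_k\mid A_{[1:N]}(\tau))=0$.
- *User-privacy:* for every $\mathcal T$, the distribution of $Q^k_{\mathcal T}$ does not depend on $k$.
- *Database-privacy:* for **every** tuple $\tau$ there is an index $k$ with
$$I\big(W_{\bar k};A_{[1:N]}(\tau)\mid W_k\big)=0. \tag{1}$$

Condition (1) says that the distribution of the answers depends on the database only through $W_k$. This is the requirement of [2]. We call such a $k$ an *index of $\tau$*. By correctness, a tuple that is honest for file $k$ has $k$ as its only index. The honest-user model imposes (1) only on honest tuples.

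**Definition 1 (Rate and capacity).** As in [4], the download $D$ is the maximum of $a_{[1:N]}(\tau)$ over honest tuples. The rate is $R=L/D$. The capacity $C$ is the supremum of $R$ over all file lengths, all choices of $S$, and all schemes for the given storage code.

**Definition 2 (Secrecy rate).** The secrecy rate of a scheme is $\rho=H(S)/L$.

## III. Main Result

A database with one file has nothing to protect, so we assume $K\ge2$. Throughout,
$$h=\left\lceil\frac{N-T}{2}\right\rceil .$$

**Theorem 1.** *For replicated storage and $1\le T<N$,*
$$
C=\begin{cases}
\dfrac{h}{2h+T-1}, & \text{if } N\ge T+3 \text{ or } K=2,\\[2mm]
\dfrac{2}{2N-1}, & \text{if } N=T+2 \text{ and } K\ge3,\\[2mm]
\dfrac{2}{3N}, & \text{if } N=T+1 \text{ and } K\ge3.
\end{cases}
$$
*The same expression is an upper bound on the capacity for every storage code.*

**Theorem 2.** *Let the storage code be any linear $(N,M)$-MDS code if $T=1$, and an $(N,M)$ GRS code if $T\ge2$.*

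*(a) If $N\ge3T+1$ and $M\le h$, then $C=\dfrac{h}{2h+T-1}$.*

*(b) If $\max\{h,T\}<M\le N-T$, then $C\ge1-\dfrac{M+T-1}{N}$.*

Banawan and Ulukus [11] proved that for $T=1$, even without database-privacy, the expected download from $(N,M)$-MDS coded storage is at least $L\sum_{i=0}^{K-1}(M/N)^i$. Combining this with Theorem 2 gives the following result for the storage model of [5].

**Corollary 3.** *Let $T=1$, $N\ge4$ and $M<N$, with any linear $(N,M)$-MDS storage code. If $M\le N/2$, then $C=1/2$. If $M>N/2$, then*
$$1-\frac MN\le C\le\frac{1-M/N}{1-(M/N)^K}.$$
*In both cases,*
$$\lim_{K\to\infty}C=\min\Big\{\frac12,\;1-\frac MN\Big\}.$$

**Theorem 4.** *Every scheme has $\rho\ge1$. Each scheme used to prove Theorems 1 and 2 can be implemented with $\rho\le1/R$.*

*Remark:* With an honest user, replicated storage and $T=1$, adding nodes drives the capacity to $1$ and the required secrecy rate to $0$ [4]. With a dishonest user, nodes beyond the fourth do not increase the capacity, and at least one file's worth of randomness is always needed. Corollary 3 also shows that an MDS code of rate $1/2$ then gives the same capacity as full replication, for $N\ge4$.

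## IV. Converse

This section proves the upper bounds in Theorems 1 and 2 (Theorems 7 and 8) and the lower bound in Theorem 4 (Theorem 9). The arguments use neither linearity nor any property of the storage code. About lengths they use only $H(A_n(\tau))\le a_n(\tau)$.

User-privacy enters through the following consequence. Given an honest tuple, a set of at most $T$ nodes, and any file, some tuple that is honest for that file agrees with the given tuple on that set.

Let $\tau$ be honest for file $k$. We call a set $P$ of nodes *silent in $\tau$* if $I(W_k;A_P(\tau))=0$. We begin with two lemmas on silent sets.

**Lemma 5.** *Let $\tau$ and $\tau'$ be honest for different files, and suppose that they agree on $P\cap P'$. Then $P$ is silent in $\tau$, or $P'$ is silent in $\tau'$. In particular, any set of at most $T$ nodes is silent in every honest tuple.*

*Proof:* Let the files be $k\ne k'$. A dishonest user can send a tuple $\sigma$ that equals $\tau$ on $P$ and $\tau'$ on $P'$. Let $j$ be an index of $\sigma$. It differs from $k$ or from $k'$, say from $k$. The files are independent, so (1) gives
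$$I(W_k;A_P(\tau))\le I\big(W_k;A_{[1:N]}(\sigma)\mid W_j\big)=0.$$

For the last claim, let $\tau$ be honest for file $k$ and let $|P|\le T$. Take $\sigma$ honest for a file $j\neq k$ and equal to $\tau$ on $P$, and apply the same inequality. $\square$

**Lemma 6.** *If $\tau$ is honest for file $k$ and $P$ is silent in $\tau$, then the answers to $\tau$ satisfy*
$$H(A_{\bar P}\mid A_P,W_k)=H(A_{\bar P}\mid A_P)-L\le a_{\bar P}(\tau)-L.$$
*In particular, $a_{\bar P}(\tau)\ge H(A_{\bar P})\ge L$.*

*Proof:* Silence gives $H(W_k\mid A_P)=L$, and correctness gives $H(W_k\mid A_P,A_{\bar P})=0$. Hence $I(W_k;A_{\bar P}\mid A_P)=L$. $\square$

**Theorem 7.** *Every scheme has $R\le h/(2h+T-1)$.*

*Proof:* Choose an honest tuple $\tau$ and a set $\mathcal T$ that maximize $a_{\mathcal T}(\tau)$, over the honest tuples for all files. Renumber the nodes so that $\mathcal T=[1:T]$ and $a_1(\tau)\ge\dots\ge a_N(\tau)$. Put
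$$P=\{T+1,T+3,\dots,T+2h-1\},\qquad P'=[T+1:N]\setminus P.$$
Then $|P|=h$ and $a_{P'}(\tau)\le a_P(\tau)$.

Suppose first that $a_P(\tau)\ge L$. Then $a_{T+1}(\tau)\ge L/h$, and
$$D\ge\sum_{n=1}^{T-1}a_n(\tau)+\sum_{n\in P}\big(a_{n-1}(\tau)+a_n(\tau)\big)\ge\frac{T-1}{h}L+2L.$$

Suppose instead that $a_P(\tau)<L$. By Lemma 6, neither $\mathcal T\cup P$ nor $\mathcal T\cup P'$ is silent in $\tau$. Let $\tau'$ be honest for another file and agree with $\tau$ on $\mathcal T$. By Lemma 5, both sets are silent in $\tau'$. Hence $a_P(\tau')\ge L$ and $a_{P'}(\tau')\ge L$.

Since $a_{\mathcal T}(\tau')=a_{\mathcal T}(\tau)$ is maximal, each answer to $\tau'$ in $\mathcal T$ is at least as long as each answer in $P$. Thus $a_{\mathcal T}(\tau')\ge TL/h$, and $D\ge2L+TL/h$. $\square$

*Remark:* The bound is stable under leakage. Suppose that the left side of (1) is only required to be at most $\delta<L$, and call $P$ silent when $I(W_k;A_P)\le\delta$. Lemma 5 is unchanged, and a silent set has $a_{\bar P}\ge L-\delta$. The same proof gives $D\ge(L-\delta)(2h+T-1)/h$.

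When $N\le T+2$, a user can do more by combining the queries for three files. The next proof follows the noise along a chain of honest tuples. Related arguments for two nodes appear in [10] and, for CDS, in [12].

**Theorem 8.** *Let $K\ge3$. If $N=T+1$, then $R\le2/(3N)$. If $N=T+2$, then $R\le2/(2N-1)$.*

*Proof for $N=T+1$:* Let $\tau$ be honest for file 2, and fix two nodes $i\ne j$. Choose $\tau'$ honest for file 1 and equal to $\tau$ outside $i$. Choose $\tau''$ honest for file 3 and equal to $\tau$ outside $j$. Let $Y$ be the common answers of the nodes other than $i,j$, and put
$$U=A_i(\tau),\quad U'=A_i(\tau'),\quad V=A_j(\tau),\quad V''=A_j(\tau'').$$
Then $(Y,U',V)$ determines $W_1$, $(Y,U,V)$ determines $W_2$, and $(Y,U,V'')$ determines $W_3$.

A dishonest user can obtain $(Y,U',V'')$. An index of the corresponding tuple differs from 1 or from 3, and by symmetry we may assume that it differs from 3. Then $W_3$ is independent of $(Y,U',V'',W_1,W_2)$, but is determined once $U$ is added. Therefore
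$$L\le H(U\mid Y,U',W_1,W_2)\le H(V\mid Y,U',W_1)+H(U\mid Y,V,W_2). \tag{2}$$
Each of $(Y,U')$ and $(Y,V)$ comes from $T$ nodes, which form a silent set. By Lemma 6, the right side is at most $(a_j(\tau)-L)+(a_i(\tau)-L)$. Thus $a_i(\tau)+a_j(\tau)\ge3L$. Summing over all pairs gives $D\ge3NL/2$.

*Proof for $N=T+2$:* Call node $n$ *light* in $\tau$ if $a_n(\tau)<L$. By Lemma 6, the complement of a light node is not silent. If some honest tuple has no light node, then $D\ge NL$ and we are done. Assume that every honest tuple has one.

Take an honest tuple $\tau$ with the fewest light nodes. Suppose that it has two, $i$ and $j$. Consider a tuple that is honest for another file and agrees with $\tau$ outside $\{i,j\}$. By Lemma 5, the complements of $\{i\}$ and of $\{j\}$ are both silent in it. It therefore has fewer light nodes, a contradiction. So $\tau$ has exactly one light node. Renumber so that this is node $N$ and $\tau$ is honest for file 2.

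Call an honest tuple *special* if $N$ is its only light node. Let $\pi$ be special, let $i\ne N$, and let $\pi'$ be honest for another file and agree with $\pi$ outside $\{i,N\}$. The complement of $\{N\}$ is not silent in $\pi$, so the complement of $\{i\}$ is silent in $\pi'$ by Lemma 5. Hence $i$ is not light in $\pi'$, and $\pi'$ is special. Exchanging the roles of $\pi$ and $\pi'$ shows that
$$[1:N]\setminus\{i\}\text{ is silent in every special tuple, for every } i\ne N. \tag{3}$$

Fix distinct nodes $i,j\ne N$. Choose $\tau'$ honest for file 1 and equal to $\tau$ outside $\{i,N\}$. Choose $\tau''$ honest for file 3 and equal to $\tau$ outside $\{j,N\}$. Both are special. Define $U,U',V,V''$ as before, and let $Y$ be the common answers outside $\{i,j,N\}$. Let $B',B''$ be the answers of node $N$ to $\tau',\tau''$. Abbreviate $a_n=a_n(\tau)$ and $a_N'=a_N(\tau')$.

A dishonest user can obtain $(Y,U',V'',B'')$. If the corresponding tuple has an index other than 3, then (2) holds as before. Lemma 6 then gives
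$$L\le(a_j+a_N'-L)+(a_i+a_N-L).$$
Otherwise 3 is an index. Then $W_1$ is independent of $(Y,U',V'',B'',W_2,W_3)$, but is determined once $(V,B')$ is added. Hence
$$
\begin{aligned}
L&\le H(V,B'\mid Y,V'',B'',W_2,W_3)\\
&\le a_N'+H(U\mid Y,V'',B'',W_3)+H(V\mid Y,U,W_2)\\
&\le a_N'+(a_i-L)+(a_j+a_N-L).
\end{aligned}
$$
The last step applies Lemma 6 to $\tau''$, using (3), and to $\tau$.

In both cases $a_i+a_j+a_N+a_N'\ge3L$. Adding the downloads for $\tau$ and $\tau'$ yields
$$2D\ge\big[(N-3)L+a_i+a_j+a_N\big]+\big[(N-1)L+a_N'\big]\ge(2N-1)L.\qquad\square$$

**Theorem 9.** *Every scheme has $H(S)\ge L$. Moreover, the expected download $\bar D=\mathbb E\,a_{[1:N]}(Q^k)$ is at least $2L$.*

*Proof:* By user-privacy, $\bar D$ does not depend on $k$. Call an honest tuple *split* if both $[1:m]$ and $[m+1:N]$ are silent in it for some $m$. By Lemma 6, a split tuple has download at least $2L$.

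If an honest tuple $\tau$ is not split, its *pivot* is the least $n$ such that $[1:n]$ is not silent. Then $[n:N]$ is not silent either. Let $\tau'$ be honest for another file, with $\tau'_n=\tau_n$. By Lemma 5, both $[1:n]$ and $[n:N]$ are silent in $\tau'$. Thus $\tau'$ is split, and
$$a_{[1:N]}(\tau')\ge2L+a_n(\tau'). \tag{4}$$

In particular, a split tuple exists. Let $P$ and $\bar P$ be its two silent parts. Silence of $P$ and (1) show that $A_P$ is independent of the whole database. Lemma 6, applied to $\bar P$, gives
$$L\le H(A_P)=H(A_P\mid W_1,\dots,W_K)\le H(S).$$

It remains to bound $\bar D$. If all honest tuples for some file are split, we are done. Otherwise files 1 and 2 both have unsplit tuples. Two such tuples for different files cannot have pivots $n<n'$, by Lemma 5 applied to $[1:n]$ and $[n':N]$. So all unsplit tuples for these two files have the same pivot $n$.

In each of them $[1:n-1]$ is silent by definition, and $[n+1:N]$ is silent by Lemma 5. Their download is therefore at least $2L-a_n$. For $k=1,2$, let $\mathcal B_k$ be the set of queries to node $n$ that occur in unsplit tuples for file $k$. These two sets are disjoint, by the argument leading to (4). Put
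$$\beta_k=\mathbb E\big[a_n(Q^1)\,\mathbf 1[Q_n^1\in\mathcal B_k]\big],$$
which is unchanged if $Q^1$ is replaced by $Q^2$. Using (4), file 1 gives $\bar D\ge2L-\beta_1+\beta_2$, and file 2 gives $\bar D\ge2L+\beta_1-\beta_2$. Adding them finishes the proof. $\square$

Taking $a_n(\tau)=H(A_n(\tau))$ in this proof shows that the bound $R\le1/2$ also holds for the entropy-based rate used in [5].

## V. Achievability

We give one construction for replicated storage and one for coded storage. They rest on three ideas.

- The user creates one share for each set $\mathcal T$ and gives it to the nodes outside $\mathcal T$. This is replicated secret sharing [13]. Every coalition misses one share.
- For replicated storage, each copy of a file carries noise in a generic subspace of slightly less than half the dimension. If the user mixes several copies, their noise covers all but one of them.
- For coded storage, the shares select the masks. The masks cancel only among nodes that received consistent shares, and a local test forces consistent shares to describe a single file.

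**Fields:** Queries are defined over a sufficiently large finite extension $\mathbb F_0$ of $\mathbb F_q$. Files, randomness and answers are over a sufficiently large finite extension $\mathbb F$ of $\mathbb F_0$. Grouping rows over $\mathbb F_q$ into rows over $\mathbb F$ commutes with the storage code, so the stored data are unchanged. The query sets do not depend on $\mathbb F$, and in particular the upload does not grow with the file length. We repeatedly use the fact that finitely many nonzero polynomials have a common non-root over every sufficiently large field.

### Case 1: Replicated storage

First let $K=2$ and $N\le T+2$, so that $h=1$. Use $T+1$ nodes and write the files as bit strings. Node $n$ receives a bit $x_n$ and returns $Z_n\oplus x_n(W_1\oplus W_2)$, and node 1 also adds $W_1$. The masks $Z_n$ are uniform subject to having sum zero.

For every tuple, the answers are uniform subject to their sum, which is $W_1$ or $W_2$ according to the parity of the bits. An honest user chooses uniform bits of the required parity, so any $T$ of them are uniform. The rate tends to $1/(T+1)$ as $L\to\infty$.

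The remaining cases of Theorem 1 follow from one scheme. Each file consists of $\ell\ge2$ symbols of $\mathbb F$, and we put $d=2\ell-1$. Each node owns some *slots* and returns one symbol per slot.

| Parameters | $\ell$ | Slots | Rate |
|---|---|---|---|
| $N\ge T+3$ | $h$ | one at each of $2h+T-1$ nodes | $h/(2h+T-1)$ |
| $N=T+2$ | $2$ | one at node $N$, two at every other node | $2/(2N-1)$ |
| $N=T+1$ | $2$ | three at every node | $2/(3N)$ |

In each row, at least $d$ slots lie outside any $\mathcal T$. Fix a set $B_{\mathcal T}$ of $d$ such slots. Give each slot $s$ a column vector $p_s\in\mathbb F_0^d$, so that any $d$ of these vectors are independent. Let the row vectors $p^*_{\mathcal T,s}$, $s\in B_{\mathcal T}$, be the basis dual to $(p_s)_{s\in B_{\mathcal T}}$, and put $p^*_{\mathcal T,s}=0$ for the other slots. Thus
$$\sum_s p_s\,p^*_{\mathcal T,s}=I_d. \tag{5}$$

Let $\Lambda$ be the set of all arrays $\lambda=(\lambda_{\mathcal T})_{\mathcal T}$ with entries in $\mathbb Z_K$. The array $\lambda$ labels a copy of the file with index $f(\lambda)=\sum_{\mathcal T}\lambda_{\mathcal T}$, where indices are read modulo $K$.

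**Common randomness:** The nodes share a vector $(Z_s)_s$ that is uniform subject to $\sum_sp_sZ_s=0$. They also share independent uniform vectors $S_\lambda\in\mathbb F^{\ell-1}$. Each node can compute
$$X_\lambda=\begin{pmatrix}W_{f(\lambda)}\\0\end{pmatrix}+G_\lambda S_\lambda\in\mathbb F^d .$$
The public $d\times(\ell-1)$ matrices $G_\lambda$ are chosen below. Their bottom square blocks will be invertible, so $X_\lambda$ determines $W_{f(\lambda)}$.

**Queries:** Fix one set $\mathcal T_0$. A query to node $n$ contains a value $x_{\mathcal T}\in\mathbb Z_K$ for each $\mathcal T\not\ni n$. For each slot $s$ of the node, it also contains row vectors $u_{s,\lambda}\in\mathbb F_0^d$, $\lambda\in\Lambda$. The query is admissible if each of these slots satisfies
$$\sum_\lambda u_{s,\lambda}=p^*_{\mathcal T_0,s},\qquad
\sum_{\lambda:\lambda_{\mathcal T}=\xi}u_{s,\lambda}=\mathbf 1[x_{\mathcal T}=\xi]\,p^*_{\mathcal T,s}\quad\text{for all }\mathcal T\text{ and all }\xi\ne0. \tag{6}$$
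If $n\in\mathcal T$, then $p^*_{\mathcal T,s}=0$, so the node does not need $x_{\mathcal T}$. The system (6) is always solvable, because the functions $1$ and $\mathbf 1[\lambda_{\mathcal T}=\xi]$, $\xi\ne0$, are linearly independent on $\Lambda$.

For any tuple, define the $d\times d$ matrices
$$E_\lambda=\sum_sp_su_{s,\lambda}.$$
To retrieve $W_k$, an honest user draws $x\in\Lambda$ uniformly subject to $f(x)=k$. The user then draws the vectors $u_{s,\lambda}$ uniformly subject to (6) and
$$E_\lambda=\mathbf 1[\lambda=x]\,I_d\quad\text{for all }\lambda. \tag{7}$$

**Answers:** The symbol returned for slot $s$ is $Z_s+\sum_\lambda u_{s,\lambda}X_\lambda$. Multiplying by $p_s$ and summing over the slots gives
$$Y=\sum_\lambda E_\lambda X_\lambda.$$
An honest user obtains $Y=X_x$ and decodes $W_k$.

**User-privacy:** Fix $x$ and $\mathcal T$. Choose any solutions of (6) for the slots outside $B_{\mathcal T}$. Since $(p_s)_{s\in B_{\mathcal T}}$ is a basis, (7) determines the remaining vectors uniquely.

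These vectors also satisfy (6). Indeed, take any one equation of (6), and let $\epsilon_s$ be the difference of its two sides at slot $s$. Equations (5) and (7) give $\sum_sp_s\epsilon_s=0$. As $\epsilon_s=0$ outside $B_{\mathcal T}$, every $\epsilon_s$ vanishes.

Hence the honest distribution is well defined. Given $x$, the vectors sent to $\mathcal T$ are uniform subject only to their own constraints (6). Those constraints, and the values sent to $\mathcal T$, involve only $(x_{\mathcal T'})_{\mathcal T'\ne\mathcal T}$. This array is uniform for every $k$.

**Database-privacy:** Consider any tuple. Different nodes may now hold different values of $x_{\mathcal T}$. Let $B_{\mathcal T,\xi}$ be the set of slots in $B_{\mathcal T}$ whose owner holds the value $\xi$. For $\xi\ne0$, (6) gives
$$\sum_{\lambda:\lambda_{\mathcal T}=\xi}E_\lambda=\sum_{s\in B_{\mathcal T,\xi}}p_s\,p^*_{\mathcal T,s}. \tag{8}$$
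It also gives $\sum_\lambda E_\lambda=I_d$, so by (5) the identity (8) holds for $\xi=0$ as well.

Suppose that exactly two matrices $E_\lambda,E_{\lambda'}$ are nonzero. Choose $\mathcal T$ with $\lambda_{\mathcal T}\ne\lambda'_{\mathcal T}$. By (8), their ranks are bounded by the sizes of two disjoint subsets of $B_{\mathcal T}$. In this situation, therefore,
$$\operatorname{rank}E_\lambda+\operatorname{rank}E_{\lambda'}\le2\ell-1. \tag{9}$$

We use Rado's theorem in its deficiency form [14], [15]. For subspaces $V_1,\dots,V_m$ of a finite-dimensional space, it states that
$$\max_{v_i\in V_i}\dim\operatorname{span}(v_1,\dots,v_m)=\min_{J\subseteq[1:m]}\Big(\dim\sum_{i\in J}V_i+m-|J|\Big).$$

Let $V_\lambda$ be the column space of $E_\lambda$. Let $\mathcal N$ be the column space of the block matrix $[E_\lambda G_\lambda]_{\lambda\in\Lambda}$. Apply Rado's theorem to $\ell-1$ copies of each $V_\lambda$. The largest possible value of $\dim\mathcal N$, over all choices of the $G_\lambda$, is the minimum over $J\subseteq\Lambda$ of
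$$\varphi(J)=\dim\sum_{\lambda\in J}V_\lambda+(\ell-1)\,|\Lambda\setminus J|.$$
This value is attained whenever a certain minor, which is a nonzero polynomial in the entries of the $G_\lambda$, does not vanish. There are finitely many tuples. We can therefore fix the $G_\lambda$ so that $\dim\mathcal N=\min_J\varphi(J)$ for every tuple, and so that their bottom blocks are invertible.

Let $J$ be a minimizer of largest size. The blocks outside $J$ contribute at most $(\ell-1)|\Lambda\setminus J|$ to $\dim\mathcal N$. So the blocks in $J$ must span $\sum_{\lambda\in J}V_\lambda$, and
$$V_\lambda\subseteq\mathcal N\quad\text{for all }\lambda\in J. \tag{10}$$

We claim that $|\Lambda\setminus J|\le1$. Otherwise, the maximality of $J$ gives
$$2\ell-2\le\varphi(J)<\varphi(\Lambda)\le2\ell-1.$$
As $\ell\ge2$, it follows that $|\Lambda\setminus J|=2$ and that $E_\lambda=0$ for all $\lambda\in J$. Each of the two remaining matrices has rank at least $\ell$, since otherwise its label could be added to $J$ without increasing $\varphi$. This contradicts (9).

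Given the database, $Y$ is uniform on the coset $\sum_\lambda E_\lambda\binom{W_{f(\lambda)}}{0}+\mathcal N$. By (10) and the claim, this coset depends on at most one file. The masks $Z_s$ make the answers uniform among all vectors with the given value of $Y$. Hence (1) holds. Together with Theorems 7 and 8, this proves Theorem 1. $\square$

### Case 2: MDS coded storage

We achieve the rate $\ell/N'$ whenever $N'\le N$, $\ell\ge1$, and
$$\kappa:=N'-\ell\ \ge\ \max\{M+T-1,\ \ell+T-1,\ 2T\}. \tag{11}$$
For Theorem 2(a), take $\ell=h$ and $N'=2h+T-1$. Here $N\ge3T+1$ gives $h\ge T+1$, so (11) holds. For Theorem 2(b), take $N'=N$ and $\ell=N-M-T+1$. Here $M>h$ gives $\ell\le M$, and $M>T$ gives $\kappa\ge2T$.

The retrieval step is the star-product method [16], [8], with the queries derived from replicated shares by share conversion [17]. The admissibility test uses multiplication of polynomial shares [18] and the principle that consistent local views certify a computation [19]. The additional point is that consistency can be enforced without downloading any extra symbol.

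**Storage:** Only the first $N'$ nodes take part, and all codes and sets $\mathcal T$ are restricted to them. Each file has $\ell$ rows over $\mathbb F$.

Let $\mathcal D$ be the repetition code if $T=1$. If $T\ge2$, let it be the Reed–Solomon code of dimension $T$ on the evaluation points of the storage code. In both cases, the coordinatewise products of words of $\mathcal D$ with storage codewords lie in an MDS code of dimension $M+T-1$.

Extend the latter code to an $(N',\kappa)$-MDS code $\mathcal C$ by appending generic rows to its generator matrix. This is possible because, if rows are added, every maximal minor is a nonzero polynomial in the new entries.

Let $\mathcal C_{\mathcal T}$ be the subcode of $\mathcal C$ that vanishes on $\mathcal T$. Outside $\mathcal T$, it is an $(N'-T,\kappa-T)$-MDS code. These subcodes together span $\mathcal C$, since each row of a systematic generator matrix has $\kappa-1\ge T$ zeros.

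**Queries:** For $y\in\mathbb F_0^K$, define the quadratic map
$$\Psi(y)=\Big(\sum_ky_k-1,\ (y_ky_{k'})_{k<k'}\Big).$$
It vanishes exactly at the unit vectors. Fix distinct nonzero elements $\alpha_1,\dots,\alpha_{N'}$ of $\mathbb F_0$.

A *share* for $\mathcal T$ is a pair $x_{\mathcal T}=(y_{\mathcal T},r_{\mathcal T})$ with $y_{\mathcal T}\in\mathbb F_0^K$. Its second part $r_{\mathcal T}(t)$ has one polynomial over $\mathbb F_0$ for each component of $\Psi$. These polynomials have degree at most $2T$, and they vanish at $0$ and at $\alpha_m$ for all $m\in\mathcal T$. A family of shares defines
$$y(t)=\sum_{\mathcal T}y_{\mathcal T}\prod_{m\in\mathcal T}\Big(1-\frac t{\alpha_m}\Big),\qquad r(t)=\sum_{\mathcal T}r_{\mathcal T}(t).$$
A query to node $n$ consists of shares $x_{\mathcal T}$ for all $\mathcal T\not\ni n$. These determine $y(\alpha_n)$ and $r(\alpha_n)$. The query is admissible if
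$$\Psi(y(\alpha_n))=r(\alpha_n). \tag{12}$$

To retrieve $W_k$, an honest user draws the $y_{\mathcal T}$ uniformly subject to $y(0)=e_k$. The user then draws the $r_{\mathcal T}$ uniformly subject to $r(t)=\Psi(y(t))$.

**Common randomness:** For each $\mathcal T$, each possible share value $\xi$, and each $j\in[1:M]$, the nodes hold an independent uniform word $Z_{\mathcal T,\xi,j}\in\mathcal C_{\mathcal T}$.

**Answers:** For each $\mathcal T$ and position $m$, let $v_{\mathcal T,m}$ be the unique vector in $e_m+\mathcal D$ that vanishes on $\mathcal T$. For $j\in[1:M]$, node $n$ returns
$$A_{n,j}=\sum_{\mathcal T\not\ni n}\Big(Z_{\mathcal T,x_{\mathcal T},j}(n)+\sum_{i=1}^{\ell}v_{\mathcal T,i+j-1}(n)\sum_{k=1}^Ky_{\mathcal T,k}\,c_{k,i}(n)\Big). \tag{13}$$
The positions $i+j-1$ are at most $N'$ by (11).

Suppose that (13) is evaluated at all nodes on one family of shares with $y(0)=e_k$. The terms with $\mathcal T\ni n$ may be included, since they vanish. The masks lie in $\mathcal C$, and so do the products of words of $\mathcal D$ with storage codewords. Hence
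$$(A_{n,j})_n\equiv\sum_{i=1}^{\ell}c_{k,i}(i+j-1)\,e_{i+j-1}\pmod{\mathcal C}. \tag{14}$$
Since $\mathcal C$ has minimum distance $\ell+1$, an honest user recovers the $\ell$ coefficients in (14). As $j$ varies, this gives $M$ distinct symbols of each $c_{k,i}$, which determine $W_k$. The rate is $\ell M/(N'M)=\ell/N'$.

**User-privacy:** Fix $\mathcal T$, and fix all vectors $y_{\mathcal T'}$, with $y(0)=e_k$. Take any family $(r_{\mathcal T'})_{\mathcal T'\ne\mathcal T}$ that satisfies (12) at the nodes of $\mathcal T$. Then
$$r_{\mathcal T}(t)=\Psi(y(t))-\sum_{\mathcal T'\ne\mathcal T}r_{\mathcal T'}(t)$$
has degree at most $2T$ and vanishes at $0$ and at the points of $\mathcal T$. So the family has exactly one honest completion.

Such families exist. For each $n\in\mathcal T$, choose $\mathcal T'$ with $\mathcal T\setminus\mathcal T'=\{n\}$. A vector multiple of $t\prod_{m\in\mathcal T'}(t-\alpha_m)$ then adjusts (12) at $n$ without affecting the rest of $\mathcal T$.

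Consequently, $(r_{\mathcal T'})_{\mathcal T'\ne\mathcal T}$ is uniform subject to the tests at the nodes of $\mathcal T$. These tests do not involve $y_{\mathcal T}$, and $(y_{\mathcal T'})_{\mathcal T'\ne\mathcal T}$ is uniform for every $k$. The coalition's queries therefore have the same distribution for every $k$.

**Database-privacy:** Consider any tuple. For each $\mathcal T$, divide the nodes outside $\mathcal T$ into *groups* according to the value of $x_{\mathcal T}$ they received. Call a group *large* if it has at least $\kappa-T+1$ nodes. By (11),
$$N'-T\le2(\kappa-T)+1,$$
so each $\mathcal T$ has at most one large group. Let $x^*_{\mathcal T}$ be the share held by that group, or an arbitrary share if there is none. Call a node *consistent* if all its shares agree with the family $x^*$.

The $M$ mask vectors in (13) are independent and uniform on one subspace $\mathcal N\subseteq\mathbb F^{N'}$. The distribution of the answers thus depends on the database only through the values $\sum_nz_nA_{n,j}$ with $z\in\mathcal N^\perp$. If $\mathcal N^\perp=0$, then (1) holds trivially.

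Otherwise let $z\in\mathcal N^\perp$ be nonzero. Different groups use independent masks. Hence the restriction of $z$ to each group for $\mathcal T$ is orthogonal to $\mathcal C_{\mathcal T}$. By the MDS property, this restriction is zero unless the group is large. Therefore $z$ is supported on consistent nodes.

Summing over the groups shows that $z$ is orthogonal to every $\mathcal C_{\mathcal T}$, and hence to $\mathcal C$. It follows that $z$ has at least $\kappa+1\ge2T+1$ nonzero entries. So the polynomials $y^*,r^*$ defined by $x^*$ satisfy (12) at $2T+1$ points or more. As $\Psi(y^*(t))-r^*(t)$ has degree at most $2T$, it is identically zero. Evaluating at $0$ gives $y^*(0)=e_k$ for some $k$. This index is determined by $x^*$ and does not depend on $z$.

On the support of $z$, the answers are those obtained by evaluating (13) on $x^*$. Since $z\in\mathcal C^\perp$, equation (14) gives
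$$\sum_nz_nA_{n,j}=\sum_{i=1}^{\ell}z_{i+j-1}\,c_{k,i}(i+j-1).$$
This is a function of $W_k$ alone, so (1) holds. Together with Theorem 7, this proves Theorem 2. $\square$

### Amount of common randomness

The binary scheme for two files uses $T$ independent masks for $T+1$ answers, so it has $\rho\le1/R$.

In the other schemes, let $m$ be the number of downloaded symbols of $\mathbb F$, and write $S$ as a uniform vector over $\mathbb F$. The answer vector for a tuple $\tau$ is a function of the database plus $H_\tau S$, for a matrix $H_\tau$ with $m$ rows. Replace $S$ by $\Gamma S'$, where $S'$ is uniform on $\mathbb F^m$ and $\Gamma$ is a public matrix.

Since $\operatorname{rank}H_\tau\le m$, a generic $\Gamma$ satisfies $\operatorname{rank}H_\tau\Gamma=\operatorname{rank}H_\tau$ for all of the finitely many tuples. The two matrices then have the same column space. The distribution of the answers is therefore unchanged for every tuple and every database, and now $\rho\le1/R$. Together with Theorem 9, this proves Theorem 4. $\square$

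## VI. Conclusion

We studied one-round SPIR when database-privacy must hold for arbitrary queries. For replicated storage, we determined the capacity for every number of nodes, files and colluding nodes. For linear MDS storage with $M<N$ on $N\ge4$ non-colluding nodes, the capacity tends to $\min\{1/2,\,1-M/N\}$ as the number of files grows. It equals $1/2$ for every $K\ge2$ when $M\le N/2$.

For coded storage outside the range of Theorem 2(a), we have given bounds but not the exact capacity at finite $K$. The least secrecy rate at our rates lies between $1$ and $1/R$, and its exact value is open. We have not optimized the upload or the file length, both of which are large in our schemes.
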